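# Learning gene regulation rules with random low-order bits from arbitrarily distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive search for the $k$ parents of a gene among $n$ genes takes time of order $n^k$. We show that this cost depends on how finely the expression level of the gene is quantized. Suppose that the level is an arbitrary function of the parents plus a random offset for each parent pattern, drawn independently of the input distribution. For $k=O(\log n)$ and a polynomial range of levels, offsets of $O(\log\log n)$ bits make the rule learnable in polynomial time under every input distribution, with inverse polynomial error and any fixed confidence. The algorithm tolerates measurement errors of one level that do not depend on the offsets, as well as certain kinds of random noise with known law. It also finds every parent that is indispensable for prediction. Conversely, $o(\log\log n)$ bits are not enough, unless Boolean functions of $s$ relevant variables can be learned under the uniform distribution in polynomial time with an exponent independent of $s$.

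**Keywords** Boolean network · Quantization · Data consistency · Distribution-free learning · Coupon statistic

## 1. Introduction

In a Boolean network (Kauffman, 1969), each gene is 'on' or 'off', and its state is a function of the states of a few parent genes. For bounded indegree, $O(\log n)$ uniformly random measurements determine a network of $n$ genes (Akutsu et al., 1999). The difficulty lies in the search, since each gene has $\binom nk$ candidate tuples of $k$ parents.

Lähdesmäki et al. (2003) reduced the work per tuple. Nam et al. (2006) tested the consistency of random supersets of the tuples, and reported a further gain of $(\log m)^{k-1}$ for $m$ uniformly distributed measurements. Fast matrix multiplication reduces the exponent of $n$ by a constant factor for uniform inputs (Mossel et al., 2004; Valiant, 2015).

The published polynomial-time algorithms for $k=O(\log n)$ that we know of restrict the rule or the input distribution. They require, for example, uniform inputs and a random decision tree (Jackson and Servedio, 2005), a perturbed product distribution (Kalai and Teng, 2008), or a perturbed Markov random field of small degree (Chandrasekaran and Klivans, 2025). For arbitrary rules and distributions there is no polynomial-time algorithm, under a subexponential hardness assumption for learning with errors (Vardi, 2026). Real expression data, however, have correlations of unknown form.

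Nam et al. (2006) listed the information lost by quantization and the limit on the number of parents as two weaknesses of the model. We show that the two are connected. Different parent patterns need not give exactly the same expression level, even when they all switch a gene on. We model these differences by independent random offsets with $q$ possible values. The rest of the rule and the input distribution are arbitrary, but they are fixed before the offsets are drawn.

If $q$ is a large multiple of $4^k$, learning is easy: the level identifies the pattern, and each pattern is a conjunction. Kocaoglu et al. (2014) used distinct real values in a related way to learn perturbed sparse polynomials under uniform inputs. For $k=\log_2 n$, this argument needs about $2\log_2 n$ bits of precision. We prove that $O(\log\log n)$ bits suffice, although each level may then be shared by $n^{1-o(1)}$ patterns. We also prove that this order is necessary, provided that learning functions of $s$ relevant variables under uniform inputs requires an exponent that grows with $s$. Under that assumption, even a uniformly random Boolean rule of $\log_2 n$ parents cannot be learned to error $1/\log^2 n$ in polynomial time under every distribution.

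The key idea is that a parent never separates two examples with the same parent pattern. We cannot recognize such pairs, but the offsets let us estimate how often each gene separates them. A consistent tuple built from genes that rarely separate them groups part of the data into large classes. We set that part aside and repeat.

Several tools are borrowed. Our estimate is the hashing estimator of a second moment (Alon et al., 1999; Thorup and Zhang, 2004), with the offsets acting as the hash function. Greedy construction of consistent tuples is due to Almuallim and Dietterich (1994) and Akutsu et al. (2003), and that of conjunctions to Haussler (1988). Noise is handled by statistical queries (Kearns, 1998). The random supersets, and the language of towers and coupons, come from Nam et al. (2006).

Section 2 gives the model and the two theorems. Section 3 describes and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 applies the results to unquantized measurements and to noisy co-regulated Boolean genes. The probability estimates are in the Appendix.

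## 2. Regulation rules with many levels

### 2.1. The model

The states of the candidate parents form a vector $x\in\{0,1\}^n$. The target gene has an unknown set $S$ of $k\ge1$ parents. We call $u=x_S$ the *pattern* of $x$. Let $M\le 2^k$ be a bound on the number of patterns of positive probability; one can always take $M=2^k$. The *level* of the target is

$$z=L(x_S)+e,\qquad L(u)=b(u)+J(u). \tag{1}$$

The terms are as follows.

- The base rule $b$ is any integer-valued function.
- The offsets $J(u)$ are independent and uniform on $\{0,\dots,q-1\}$, where $q\ge 2$ is a power of two. They are drawn once and are the same in all examples.
- The error $e$ is an integer with $|e|\le w$, where $w\in\{0,1\}$. It may depend on all of $x$.

The set $S$, the rule $b$ and the joint law of $(x,e)$ are arbitrary, but are fixed before $J$ is drawn. Given $J$, the examples are independent and identically distributed. All levels lie in $\{0,\dots,Q-1\}$, where $Q\ge q$ is a power of two.

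The learner sees $x$ and a recorded level $\tilde z$, drawn from row $z$ of an invertible stochastic matrix $\Gamma$. We require that, for each power of two $p\le Q$, the law of $\tilde z \bmod p$ depend only on $z\bmod p$. Let $A$ be the largest absolute row sum of $\Gamma^{-1}$. Three cases satisfy these requirements.

- Without noise, $A=1$.
- If $z$ is replaced with probability $\eta<1$ by an outlier from a fixed law, then $A\le(1+\eta)/(1-\eta)$.
- If each binary digit of $z$ is flipped independently with probability $\eta<1/2$, then $A=(1-2\eta)^{-\log_2Q}$.

The learner knows $k,M,q,Q,w$ and $\Gamma$. The *error* of a predictor $h$ is $\Pr(|h(x)-z|>2w)$. A gene is *$\varepsilon$-indispensable* if every predictor that ignores it has error greater than $\varepsilon$. Only a parent can be indispensable. Some such condition is needed to identify a parent, since the data may contain an exact copy of it.

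### 2.2. Time complexities

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 2.1, let $0<\varepsilon,\zeta\le1/2$ and $\ell=k+\log_2(n/(\varepsilon\zeta))$, and suppose that*

$$q\ge C\ell^{26}/\zeta. \tag{2}$$

*The algorithm of Section 3 uses $(MQA\ell/\varepsilon)^{O(1)}$ examples and $n\,(MQA\ell/\varepsilon)^{O(1)}$ arithmetic operations. With probability at least $1-\zeta$ over the offsets, the examples and its own choices, it returns a predictor of error at most $\varepsilon$, and a subset of $S$ that contains every $\varepsilon$-indispensable gene.*

In particular, let $k=O(\log n)$, let $Q,A,1/\varepsilon\le n^{O(1)}$, and fix $\zeta$. Then the time is polynomial, and (2) asks for only $O(\log\log n)$ random bits per pattern.

An *$s$-junta* is a Boolean function that depends on at most $s$ of its $d$ variables. The best known algorithms for learning $s$-juntas from uniform examples take time $d^{\Theta(s)}$. Making the exponent independent of $s$ is a well-known open problem (Mossel et al., 2004).

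**Theorem 2.** *Take $b=0$, $w=0$ and no noise. Let $k(n)\le\lceil\log_2n\rceil$ tend to infinity and let $q(n)=k(n)^{o(1)}$, both computable in time polynomial in $n$. Suppose that, for every input distribution and every $S$, some fixed polynomial-time algorithm returns with probability at least $1/2$ a polynomial-time predictor of error at most $k^{-2}$. Then there is a constant $C'$ such that, for every $s$, all $s$-juntas on $d$ variables can be learned from uniform examples in time $O_s(d^{C'})$.*

If no such $C'$ exists, the two theorems show that $\Theta(\log\log n)$ is the right order for the number of bits whenever $(\log n)^{\Omega(1)}\le k\le\log_2 n$.

### 2.3. Estimates from noisy data

The algorithm uses levels only to estimate expectations $E\,\psi$, where $|\psi|\le1$ and $\psi$ is a function of one example $(x,z)$ or of two independent examples. For one example, put

$$\tilde\psi(x,\tilde z)=\sum_c\Gamma^{-1}(\tilde z,c)\,\psi(x,c).$$

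Then $E\tilde\psi=E\psi$ and $|\tilde\psi|\le A$. For two examples we apply $\Gamma^{-1}$ to both levels, and the bound is $A^2$. By Hoeffding's inequality, $O(A^4\tau^{-2}\log(K/\delta))$ fresh examples estimate $K$ such expectations within $\tau$, except with probability $\delta$.

We will need one more property. Let $p\le Q$ be a power of two. The matrix $\Gamma$ maps the space of functions of the residue modulo $p$ injectively into itself, so $\Gamma^{-1}$ preserves that space. Hence, if $\psi$ uses levels only modulo $p$, its estimate uses recorded levels only modulo $p$.

## 3. Description of the algorithm

Let $C_0$ be a large absolute constant, and define

$$\Lambda=\lceil C_0\ell\rceil,\qquad t=k\Lambda,\qquad R=16\Lambda,\qquad \gamma=\frac1{32t},$$

$$N=1+\lceil3(k+1)\ln(4n/\zeta)\rceil,\qquad \beta=\frac{\zeta}{4N},\qquad B=\Big\lceil(tR+1)\log_2(n+1)+\log_2\frac{14}{\beta}\Big\rceil .$$

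Here $t$ bounds the size of a tuple, $R$ bounds the number of rounds, and $N$ is the number of supersets. The probability thresholds and the size of a reference sample are

$$\theta=\frac{\varepsilon}{5000\,tM^3},\quad m_0=\Big\lceil\frac{B+\ln(1/\theta)}{\theta}\Big\rceil,\quad \varphi_0=48M\theta,\quad \varphi_1=\frac{\varphi_0}{Rm_0},\quad \tau=\gamma\varphi_1^2 .$$

We have $\varphi_1\le\theta$. Also $\log(1/\tau)=O(\ell+\log\Lambda)$ with an absolute implied constant, so we can fix $C_0$ such that

$$2^{-\Lambda}\le\tau\le\gamma\theta^2,\qquad 3k\tau<\varphi_1^2 . \tag{3}$$

All estimates are made to accuracy $\tau$ and are marked with a hat.

Let $q_1$ and $q_2$ be the least powers of two with $q_1\ge4B/\gamma$ and $q_2\ge32/\gamma^3$. Both are $O(\ell^6)$, and $N=O(\ell^2)$. For large $C$, condition (2) therefore gives

$$q_3:=\frac{q}{q_1q_2}\ge\frac{5q_1^2}{\beta}. \tag{4}$$

Write $J=J_1+q_1J_2+q_1q_2J_3$. The digits $J_i(u)$ are independent and uniform on $\{0,\dots,q_i-1\}$.

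The *slot* of an example is $z\bmod q_1$, and its *coupon* is $\lfloor z/q_1\rfloor\bmod q_2$. Distances between slots are cyclic. For $W\subseteq\{0,1\}^n$ and a slot $g$, let $p_g$ be the probability that an example has its input in $W$ and has slot $g$. For two independent examples $(x,z)$ and $(x',z')$, let $I_g$ indicate that both have these properties. The *coupon statistics* are

$$X_g=E\Big[I_g\Big(\mathbf 1\{\text{equal coupons}\}-\frac1{q_2}\Big)\Big],\qquad X_{g,j}=E\Big[I_g\,\mathbf 1\{x_j\ne x_j'\}\Big(\mathbf 1\{\text{equal coupons}\}-\frac1{q_2}\Big)\Big].$$

A *tower* of a tuple $T$ is the set of inputs with one given value of $x_T$. We measure the inconsistency of $T$, on the whole distribution, by

$$\operatorname{inc}(T)=\Pr(x_T=x'_T\text{ and the two slots are at distance greater than }2).$$

### 3.1. Algorithm

(a) Superset selection: Let $V_1$ be the set of all genes. Form $V_2,\dots,V_N$ by omitting each gene independently with probability $1/(k+1)$. For each of these sets $V$, run (b)–(f) using only the genes in $V$.

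(b) Initialization: Draw $m_0$ reference inputs, ignoring their levels. Put $W=\{0,1\}^n$.

(c) Coupon test: Call slot $g$ *active* if $\hat p_g\ge8M\theta$. If fewer than $q_1/8$ slots are active, declare $W$ a *region* with *floor* $\varphi_0$, and go to (f). Otherwise, say that gene $j$ *fails* at $g$ if $\hat X_{g,j}>4\gamma\hat X_g$. Let $G$ be the set of genes in $V$ that fail at no more than $\gamma q_1$ active slots.

(d) Tuple search: Start from $T=\emptyset$. Repeat $t$ times: add a gene $j\in G$ that minimizes the estimate of $\operatorname{inc}(T\cup\{j\})$.

(e) Tower removal: For each tower $Y$ of $T$ that contains a reference input, declare $W\cap Y$ a region with floor $\varphi_1$, and remove it from $W$. This completes a round. Return to (c).

(f) Rule search: The regions partition the input space. Consider each region $\Omega$, with floor $\varphi$, and each level $c$ for which the estimate of $\Pr(x\in\Omega,\ z=c)$ exceeds $2M\varphi$. Call a literal ($x_j=0$ or $x_j=1$) *admissible* if the estimate of

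$$\Pr(x\in\Omega,\ z=c,\ \text{the literal is false})$$

is at most $2M\varphi$. Build a conjunction in $t$ steps, each time adding an admissible literal that minimizes the estimate of

$$\Pr(x\in\Omega,\ |z-c|>2w,\ \text{the conjunction is true}). \tag{5}$$

On $\Omega$, the predictor returns the least $c$ whose conjunction is true, and returns $0$ if there is none.

(g) Core extraction: Accept $V$ if the estimated error of its predictor is at most $\varepsilon/2$. Return the predictor of an accepted set, and the intersection of all accepted sets.

A run is abandoned, and its set $V$ is not accepted, if it completes $R$ rounds or has to choose from an empty set of genes or literals.

### 3.2. Analysis

We now prove Theorem 1.

*Cost.* A run has at most $Rm_0+1$ regions. All the estimates can be made in $(MQ\ell/\varepsilon)^{O(1)}$ successive batches, each containing $O(n)$ expectations. Each function being averaged can be evaluated in $(MQ\ell/\varepsilon)^{O(1)}$ operations. By Section 2.3, the stated numbers of examples and operations suffice to make all estimates correct within $\tau$, except with probability $\zeta/4$.

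*Greedy steps.* Steps (d) and (f) both reduce a probability $\pi$. Suppose that at every step some available choice reduces it to at most $(1-1/k)\pi$. The choice made from the estimates then reduces it to at most $(1-1/k)\pi+2\tau$. By (3), the value after $t$ steps is at most

$$(1-1/k)^t+2k\tau\le3k\tau. \tag{6}$$

*Good events.* Consider a run with $S\subseteq V$. A *history* is any sequence of at most $R$ tuples, each of size at most $t$. There are at most $H=2(n+1)^{tR}$ histories. Once the reference inputs are fixed, a history determines the remaining set $W$ and all removed regions, without reference to $J$. We can therefore take a union bound over histories, although the history followed by the algorithm depends on $J$.

For a given $W$, define

$$\Phi_g=\Pr(I_g=1,\ x_S=x'_S),\qquad \Phi_{g,j}=\Pr(I_g=1,\ x_S=x'_S,\ x_j\ne x'_j).$$

Thus $\Phi_{g,j}=0$ for every parent $j$. Call slot $g$ *accurate for $j$* if

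$$|X_g-(1-1/q_2)\Phi_g|\le\gamma\Phi_g\quad\text{and}\quad|X_{g,j}-(1-1/q_2)\Phi_{g,j}|\le\gamma\Phi_g. \tag{7}$$

Call a pattern $u$ *present* in a region $\Omega$ of floor $\varphi$ if $\Pr(x\in\Omega,\ x_S=u)\ge\varphi$. For the remaining set $W$ we use the floor $\varphi_0$. The *graph* of a history joins two distinct patterns when both are present in the same removed region. The *home* of $u$ is $L(u)\bmod q_1$. Every example has its slot within distance $1$ of the home of its pattern.

We use four events.

- (E0) For every tuple of size at most $t$, each tower of probability at least $\theta$ contains a reference input.
- (E1) For every history and every gene $j$, all but at most $\gamma q_1$ slots are accurate for $j$.
- (E2) For every history with at least $2q_1$ patterns present in $W$, those patterns have more than $q_1/2$ different homes.
- (E3) For every history whose graph has at least $2B$ non-isolated vertices, some edge joins patterns whose homes are at distance greater than $4$.

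Event (E0) fails with probability at most $(n+1)^t\theta^{-1}\exp(-\theta m_0)\le H2^{-B}$. By Lemmas 1 and 2 in the Appendix, the other three fail with probabilities at most $4nH2^{-B}$, $H2^{-B}$ and $H2^{-B}$. The total is at most $7nH2^{-B}\le\beta$. In the deterministic arguments below, we suppose that these events hold and that all estimates are correct.

*Progress in one round.* An active slot has $p_g\ge4M\theta$. By the Cauchy–Schwarz inequality, $\Phi_g\ge p_g^2/M$. Consequently

$$\Phi_g\ge\theta^2,\qquad \theta p_g\le\Phi_g/4,\qquad \tau\le\gamma\Phi_g. \tag{8}$$

Let $g$ be active and accurate for $j$. Then the estimates satisfy (7) with $2\gamma$ in place of $\gamma$. If $j$ is a parent, we get $\hat X_{g,j}\le2\gamma\Phi_g$ and $\hat X_g\ge\Phi_g/2$, so $j$ does not fail at $g$. Hence (E1) gives $S\subseteq G$. If $j$ is any gene that does not fail at $g$, we get

$$(1-1/q_2)\Phi_{g,j}\le2\gamma\Phi_g+4\gamma(1+2\gamma)\Phi_g\le7\gamma\Phi_g,$$

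and so

$$\Phi_{g,j}\le8\gamma\Phi_g. \tag{9}$$

Thus each $j\in G$ satisfies (9) at all but at most $2\gamma q_1$ active slots.

Two examples whose slots are at distance greater than $2$ have different patterns, so they differ on some parent. At each step of (d), one of the $k$ parents therefore removes at least a fraction $1/k$ of the inconsistency. Since $S\subseteq G$, (6) and (3) give

$$\operatorname{inc}(T)<\varphi_1^2. \tag{10}$$

There are at least $q_1/8$ active slots, and $|T|\le t$. So at least $q_1/8-2\gamma tq_1=q_1/16$ active slots satisfy (9) for all $j\in T$. Take such a slot $g$, and consider a pair that is still counted in $\Phi_g$ after step (e). There are two possibilities.

- The pair is separated by $T$. By (9), such pairs have probability at most $8\gamma t\Phi_g=\Phi_g/4$.
- Both inputs lie in one tower with no reference input. By (E0), that tower has probability less than $\theta$. Such pairs have probability at most $\theta p_g\le\Phi_g/4$.

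The round therefore at least halves $\Phi_g$ for at least $q_1/16$ active slots.

The quantities $\Phi_g$ are at most $1$ and never increase. By (8) and (3), each can be halved at most $1+\log_2\theta^{-2}<\Lambda$ times while its slot is active. Hence fewer than $16\Lambda=R$ rounds are completed, and the run reaches (f).

*Exceptional patterns.* Call a pattern *exceptional* if it is present in the final $W$, or is non-isolated in the graph of the final history.

A pattern present in $W$ uses at most three slots. One of them has $p_g\ge\varphi_0/3=16M\theta$ and is therefore active. Fewer than $q_1/8$ slots are active at the end, so these patterns have fewer than $3q_1/8$ homes. By (E2), there are fewer than $2q_1$ of them.

Next, suppose that two patterns are present in one removed region, and that their homes are at distance greater than $4$. Their pairs would contribute at least $\varphi_1^2$ to the inconsistency of the tuple defining that region, contrary to (10). By (E3), the graph has fewer than $2B$ non-isolated vertices. In total, there are at most $3q_1$ exceptional patterns.

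Steps (b)–(e) use levels only modulo $q_1q_2$. By Section 2.3, they use recorded levels only modulo $q_1q_2$. The joint law of the inputs and these residues depends on $J$ only through $J_1$ and $J_2$. Hence the set of exceptional patterns is independent of $J_3$, given $J_1$ and $J_2$. This independence holds without conditioning on the good events or on the estimates.

By Lemma 3, the probability that there are at most $3q_1$ exceptional patterns and that two of them satisfy $|L(u)-L(v)|\le2$ is at most $\beta$. We exclude this event too. Two patterns present in the same region are both exceptional, so we have

$$|L(u)-L(v)|>2\quad\text{whenever } u\ne v \text{ are present in the same region.} \tag{11}$$

*Error of the predictor.* Fix a region $\Omega$ with floor $\varphi$. The patterns that are not present contribute probability at most $M\varphi$ to $\Omega$. A level $c$ treated in (f) has $\Pr(x\in\Omega,\ z=c)>M\varphi$, so some present pattern $u$ produces it. By (11), no other present pattern does. Hence the $k$ literals of $u$ are admissible.

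An example with $|z-c|>2w$ does not have pattern $u$, so it violates one of these literals. By (6), the final value of (5) is at most $3k\tau\le M\varphi$.

Each admissible literal excludes probability at most $3M\varphi$ from the event $\{x\in\Omega,\ z=c\}$. So the conjunction for $c$ excludes at most $3tM\varphi$. A level that is not treated has probability at most $3M\varphi$ in $\Omega$.

The predictor can err on an example only in two ways: the example satisfies a conjunction for a level more than $2w$ away, or it satisfies no conjunction for its own level. At most $3M$ levels have positive probability. The error within $\Omega$ is therefore at most

$$3M(M\varphi+3tM\varphi)\le12tM^2\varphi.$$

The floors sum to at most $\varphi_0+Rm_0\varphi_1=2\varphi_0$. The total error is at most $1152\,tM^3\theta\le\varepsilon/4$. Since $\tau\le\varepsilon/4$, the set $V$ is accepted.

*The parents.* The supersets are independent of $J$. We have excluded probability $\zeta/4$ for the estimates and at most $2\beta N=\zeta/2$ for the runs. Outside these events, every $V_i$ containing $S$ is accepted, and in particular $V_1$ is. Every accepted predictor has error at most $\varepsilon$ and uses only genes of its set. So every accepted set contains all $\varepsilon$-indispensable genes.

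A random superset contains $S$ and omits a given non-parent with probability at least $1/(3(k+1))$. By the choice of $N$, this happens at least once for every non-parent, except with probability $\zeta/4$. The intersection in (g) is then a subset of $S$. The failure probabilities sum to at most $\zeta$, which proves Theorem 1. □

## 4. A lower bound on the number of levels

In this section we prove Theorem 2. When there are few levels, a random rule contains every small Boolean function as a subtable. We choose an input distribution that forces the learner to learn all of many such subtables.

Fix $s$. We are given uniform examples of an unknown junta $f(y_{i_1},\dots,y_{i_s})$, where $y\in\{0,1\}^d$ and the indices are distinct. There are only $2^{2^s}$ tables $f$, so we try each in turn and analyze the correct one. Bounded $d$ can be handled by exhaustive search, so assume that $d$ is large. Put $n=d^2$ and $K=\lfloor k/(s+1)\rfloor$.

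Among the $n$ genes, choose $K$ *switch genes* and $K$ disjoint *blocks* of $d$ further genes. To draw an input, choose $a\in\{1,\dots,K\}$ uniformly. Turn on switch $a$, give block $a$ uniformly random states, and turn off all other genes.

In each block $a$, choose a uniformly random ordered tuple $S_a$ of $s$ distinct genes. The parents are the switches, all the tuples $S_a$, and enough permanently inactive genes to make $k$. When switch $a$ is on, the level is a function $F_a(x_{S_a})$. The tables $F_1,\dots,F_K$ use disjoint entries of $J$, so they are independent and uniform. Since $q^{2^s}=k^{o(1)}$,

$$\Pr(F_a\ne f\text{ for all }a)\le\exp(-Kq^{-2^s})=o(1).$$

We simulate this instance as follows. Draw $J$, which has at most $2n$ entries, and let $a^*$ be the least index with $F_{a^*}=f$; stop if there is none. Draw $S_a$ for every $a\ne a^*$. We can then generate the examples with those switches on. For an example with switch $a^*$ on, take an example of the unknown junta. Place its input in block $a^*$ through one fixed, uniformly random permutation, and use its output as the level.

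The permutation makes the unknown tuple $S_{a^*}$ uniform, conditionally on $J$ and the other tuples. So the simulation has exactly the law of the instance above, on the event that $a^*$ exists. With probability at least $1/2-o(1)$, the learner returns a predictor of error at most $k^{-2}$. Restrict this predictor to switch $a^*$ and undo the permutation. We obtain a function $h$ that differs from the junta on at most a fraction $K/k^2\le2^{-s-3}$ of $\{0,1\}^d$.

Flipping a relevant variable of a uniform input changes the junta with probability at least $2^{1-s}$. So it changes $h$ with probability at least $2^{1-s}-2^{-s-2}$. For an irrelevant variable, this probability is at most $2^{-s-2}$. We can evaluate $h$, so sampling identifies the relevant variables. Their table is then read from examples.

Two distinct $s$-juntas differ on at least a fraction $2^{-2s}$ of the inputs. We can therefore check candidates on fresh examples, which discards those from wrong tables and failed trials. Repetition gives any fixed confidence. The total time is $O_s(d^{C'})$, where $C'$ depends only on the assumed learner and on the time needed to compute $k$ and $q$. □

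## 5. Learning Boolean networks

The offsets can come from the fine structure of one gene's expression, or from other genes with the same parents. In both cases, the Boolean rule of the target is unrestricted.

**Corollary 1.** *Let $q$ be a power of two satisfying (2), and let $0<\Delta\le1$. Suppose that the measured expression is $F(x_S)+\xi$, where*

$$F(u)=F_0(u)+\Delta U(u),\qquad|\xi|\le\Delta/q.$$

*Here $F_0$ takes values in $[0,1]$, and the $U(u)$ are independent and uniform on $[0,1)$. The function $F_0$, the set $S$ and the law of $(x,\xi)$ are arbitrary, but fixed before $U$ is drawn. In time $n(2^kq\ell/(\Delta\varepsilon))^{O(1)}$, with probability at least $1-\zeta$, we can find a function that is within $4\Delta/q$ of $F(x_S)$ outside a set of inputs of probability at most $\varepsilon$.*

**Proof:** Write $qU(u)=J(u)+\rho(u)$ with $J(u)$ an integer and $0\le\rho(u)<1$. Condition on $\rho$, which is independent of $J$. Put

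$$z=1+\lfloor q(F(x_S)+\xi)/\Delta\rfloor,\qquad b(u)=1+\lfloor qF_0(u)/\Delta+\rho(u)\rfloor.$$

Then $e=z-b(x_S)-J(x_S)$ lies in $\{-1,0,1\}$ and does not involve $J$. Apply Theorem 1 with $w=1$ and $Q=O(q/\Delta)$. If $|h(x)-z|\le2$, then $\Delta h(x)/q$ is within $4\Delta/q$ of $F(x_S)$. □

If $F_0$ is Boolean and $\Delta\le1/4$, thresholding the result at $1/2$ predicts $F_0$. The input distribution may depend on $F_0$ in any way. For instance, the inputs may be independent draws from a stationary distribution of the Boolean network itself, provided that the perturbations $U$ do not affect its Boolean dynamics.

**Corollary 2.** *Let $r=\lceil\log_2(C\ell^{26}/\zeta)\rceil$. Suppose that $r+1$ specified Boolean genes have the same $k$ unknown parents. The parents, the input distribution and the rule $f$ of the last gene are arbitrary. The first $r$ rules are then drawn independently and uniformly. Each output is flipped independently with a known constant probability $\eta<1/2$. With probability at least $1-\zeta$, all $r+1$ rules can be learned to error $\varepsilon$ in time $n(2^k\ell/(\varepsilon\zeta))^{O_\eta(1)}$.*

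**Proof:** Read the first $r$ outputs as the binary digits of $J$, and the last output as the leading digit. This is (1) with $q=2^r$, $b=qf$, $w=0$ and $Q=2q$. The noise has $A=(1-2\eta)^{-(r+1)}=q^{O_\eta(1)}$, so Theorem 1 applies. □

In the noise-free case, Theorem 2 gives the conditional converse: for $k=\lceil\log_2n\rceil$, a group of $o(\log\log n)$ co-regulated genes with random rules is too small.

## 6. Conclusion

For logarithmic indegree, $O(\log\log n)$ random low-order bits make a regulation rule learnable in polynomial time under every input distribution chosen independently of those bits. Unless juntas can be learned with an exponent independent of their size, this order cannot be reduced. Within this model, and under that assumption, quantization to two levels makes a tractable problem intractable.

The results are asymptotic. We have not optimized the exponent in (2), which is too large for present data sets, and we report no experiments. The predictor is a collection of regions and conjunctions rather than a single table on $k$ genes, although $S$ is recovered exactly when every parent is $\varepsilon$-indispensable. Finally, the lower bound uses an error tending to zero. We do not know whether one random Boolean rule of logarithmic indegree can be learned to constant error in polynomial time under every distribution.

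## Appendix: Probability estimates for slots and coupons

*Lemma 1.* Fix a set $W$, a gene $j$ and the digits $J_1$. The probability over $J_2$ that more than $\gamma q_1$ slots are inaccurate for $j$ is at most $4\cdot2^{-B}$.

**Proof:** Given $J_1$, the slot of an example is determined by $(x,e)$. Fix a slot $g$, and put

$$\mu_u=\Pr(x\in W,\ x_S=u,\ \text{the slot is }g).$$

Then $\Phi_g=\sum_u\mu_u^2$. Since $q_1>2$, the examples with pattern $u$ and slot $g$ all have the same error $e$. They therefore have one coupon $c_u$, which is $J_2(u)$ plus a constant, modulo $q_2$. The coupons $c_u$ are independent and uniform.

Each of $X_g$ and $X_{g,j}$ has the form

$$\Big(1-\frac1{q_2}\Big)\sum_u a_{uu}+2\sum_{u<v}a_{uv}\Big(\mathbf 1\{c_u=c_v\}-\frac1{q_2}\Big),$$

with fixed coefficients $0\le a_{uv}\le\mu_u\mu_v$. The sum $\sum_ua_{uu}$ is $\Phi_g$ in the first case and $\Phi_{g,j}$ in the second.

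The terms of the second sum have mean zero. They are pairwise independent, also when two pairs share a pattern. Hence the variance is at most

$$\frac4{q_2}\sum_{u<v}\mu_u^2\mu_v^2\le\frac{2\Phi_g^2}{q_2}.$$

By Chebyshev's inequality, slot $g$ is inaccurate with probability at most $4/(\gamma^2q_2)\le\gamma/8$. If $\Phi_g=0$, it is always accurate.

This event involves only patterns whose homes are within distance $1$ of $g$. So the events are independent within each of the four classes of slots modulo $4$. If more than $\gamma q_1$ slots are inaccurate, some class contains at least $a=\lceil\gamma q_1/4\rceil\ge B$ of them. The probability of this is at most

$$4\binom{q_1/4}{a}\Big(\frac\gamma8\Big)^a\le4\Big(\frac{3\gamma q_1}{32a}\Big)^a\le4\Big(\frac38\Big)^a\le4\cdot2^{-B}.$$

□

*Lemma 2.* Each of the following events has probability at most $2^{-B}$ over $J_1$.

(i) A fixed set of at least $2q_1$ patterns has at most $q_1/2$ different homes.

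(ii) In a fixed graph on the patterns with at least $2B$ non-isolated vertices, every edge joins patterns whose homes are at distance at most $4$.

**Proof:** The homes are independent and uniform. For (i), there are at most $2^{q_1}$ sets of $q_1/2$ slots, and each contains all the homes with probability at most $2^{-2q_1}$. Since $q_1\ge B$, the bound follows.

For (ii), the graph contains a forest with $B$ edges. Root each tree, and reveal the homes from the roots outward. Each edge meets the condition with conditional probability at most $9/q_1\le1/2$. □

*Lemma 3.* Fix $J_1$, $J_2$ and a set of at most $3q_1$ patterns. The probability over $J_3$ that two distinct patterns $u,v$ of the set satisfy $|L(u)-L(v)|\le2$ is at most $\beta$.

**Proof:** Changing $J_3(v)$ changes $L(v)$ by a nonzero multiple of $q_1q_2>4$. Given $J_3(u)$, at most one value of $J_3(v)$ therefore meets the condition. By (4), the probability is at most $\binom{3q_1}2/q_3\le\beta$. □
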